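\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bG}{\boldsymbol{G}}

\title{A direct approach to the control of opinion spreading on a chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of $N$ agents whose opinions evolve by nearest-neighbour averaging and by a Lipschitz reaction term that vanishes at zero and is scaled by $N^{-2}$. Ruiz-Balet and Zuazua showed that two controls, one at each end, bring the chain exponentially close to the null consensus in time $N^2T$, at a cost bounded independently of $N$. We give a short, self-contained proof of their theorem, based on one explicit summation by parts and on Brouwer's theorem. The proof reaches the null consensus exactly, uses only one of the controls, and works for every $N\ge2$.
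\end{abstract}

\section{Introduction}

This paper concerns the cost of bringing a large population to agreement by influencing very few of its members.

The population is a chain of $N\ge 2$ agents. Agent $j$ holds an opinion $y_j\in\R$, which is attracted by those of its neighbours and also has a nonlinear evolution of its own. A control $\bv=(v_1,v_N)^T$ acts on the first and last agents. Following Ruiz-Balet and Zuazua \cite{RZ}, we study the system
\begin{equation}\label{system}
\dot\by=\mathcal A\by+\frac{\bG(\by)}{N^2}+\mathcal B_N\bv,\quad t\in[0,N^2T],\qquad \by(0)=\by^0,
\end{equation}
where $\by=(y_1,\dots,y_N)^T$, $\bG(\by)=(G(y_1),\dots,G(y_N))^T$, and
\[
\mathcal A=\frac13\begin{pmatrix}
-1&1\\ 1&-2&1\\ &\ddots&\ddots&\ddots\\ &&1&-2&1\\ &&&1&-1
\end{pmatrix},\qquad \mathcal B_N\bv=v_1\be_1+v_N\be_N .
\]
Here $(\be_j)$ is the canonical basis of $\R^N$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and measure states by
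\[
\|\by\|_2=N^{-1/2}|\by|.
\]

Suppose that $G$ is globally Lipschitz with $G(0)=0$, and put $g(r)=G(r)/r$ and $L=\|g\|_\infty$. The main result of \cite{RZ}, Theorem 1 there, states that for $T>0$, $N$ large enough and any $\by^0$, there is a control for \eqref{system} such that
\begin{equation}\label{RZ1}
\|\by(N^2T)\|_2\le Ke^{-C_0N}\|\by^0\|_2,\qquad
\|\bv\|_{L^2(0,N^2T)}\le C(T,L)\|\by^0\|_2 .
\end{equation}
The constants are
\begin{equation}\label{RZ2}
K=e^{C_1(1+1/T+TL+L^{2/3})},\qquad
C(T,L)=\frac{C_\beta}{C_\alpha}\Big((e^{C_\alpha T}C_\alpha T+1+T)K^2+C_\alpha e^{C_\alpha T}\Big)^{1/2},
\end{equation}
where $C_\alpha=2L+1$ and $C_0,C_1,C_\beta>0$ do not depend on $N$.

We prove this result in the following form.

\begin{theorem}\label{main}
Let $G:\R\to\R$ be locally Lipschitz, with $|G(r)|\le L|r|$ for all $r\in\R$. For every $N\ge2$, $T>0$ and $\by^0\in\R^N$ there is a control $\bv\in L^2(0,N^2T;\R^2)$, with $v_1\equiv0$, such that the solution of \eqref{system} satisfies $\by(N^2T)=0$ and
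\begin{equation}\label{cost}
\|\bv\|_{L^2(0,N^2T)}\le\exp\Big\{420\Big(1+\frac1T+L^{2/3}\Big)\Big\}\|\by^0\|_2 .
\end{equation}
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item Theorem \ref{main} gives \eqref{RZ1}--\eqref{RZ2} with $C_1=423$, $C_\beta=1$ and any $C_0$. Indeed, the final state is zero, $C(T,L)\ge K/C_\alpha$, and $C_\alpha\le(1+2L^{2/3})^{3/2}\le e^{3L^{2/3}}$. We have not tried to optimise the numerical constants.

\item Three points left open in \cite{RZ} are covered at no extra cost: reaching consensus exactly, using a single control, and allowing small $N$.

\item Since $T$ and $L$ may depend on $N$ in \eqref{cost}, other scalings are included. If $\bG/N^2$ is replaced by $\bG/N$ or by $\bG$, the null state is reached at a cost of at most $\exp(CN^{2/3})$ or $\exp(CN^{4/3})$ respectively, with $C$ depending on $T$ and $L$. If the time horizon is independent of $N$, the cost is at most $\exp(CN^2)$.
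\end{itemize}
\end{remark}

The link between consensus models and finite-difference heat equations was used by Biccari, Ko and Zuazua \cite{BKZ}, who treated the linear chain by spectral methods. For the nonlinear chain, the proof in \cite{RZ} embeds the system in a longer chain and applies the interior controllability theorem of Boyer and Le Rousseau \cite{BLR}. It then restricts the trajectory and bounds the resulting boundary controls by discrete parabolic regularity. Most of the work lies in the general Carleman estimate of \cite{BLR}. Its large parameter is limited by the mesh size, which causes both the remainder in \eqref{RZ1} and the restriction to large $N$.

Two recent papers of L\"u and Wang are closely related. In \cite{LW1} they deduce Carleman estimates for fully discrete schemes from continuous ones through weighted error estimates, again for a range of parameters limited by the mesh. In \cite[Section 4]{LW2} they obtain exact null controls with mesh-independent cost for one-dimensional semi-discrete equations with bounded time-dependent potentials, on sufficiently fine meshes. Thus it is already known that the remainder can be removed in one dimension. Their argument starts from an estimate with remainder and adds a short-time correction.

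Our proof uses none of these results, and it works on the original chain. For a weight that is quadratic in $j$, the conjugated difference operator can be handled exactly by the addition formulas for $\sinh$ and $\cosh$. We take this idea from Fern\'andez-Bertolin and Vega \cite[Lemma 2.1]{FV}, who used it for unique continuation on $\mathbb Z^d$; see \cite[Section 4]{FRS} for the heat operator. We combine it with a time factor that blows up at both ends of the time interval, as in Fursikov and Imanuvilov \cite{FI}. What we add is the observation that the computation then closes on the finite chain with no condition on the parameters. The term at the free end has a favourable sign, and the term at the controlled end has exactly the size in $N$ that a uniform cost requires. Expansions in the mesh size, the extension of the chain and the regularity estimates all become unnecessary.

The passage from observability to control follows classical ideas. The control is read off an adjoint state \cite{Lions}, and the nonlinearity is treated as a bounded potential within a fixed point argument \cite{FPZ,FZ}. Acting only during a short time that depends on the potential also comes from \cite{FZ}. We carry out the duality and the fixed point together, by shooting in $\R^N$.

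The paper is organised as follows.
\begin{itemize}
\item Section \ref{prelim} recalls a form of Brouwer's theorem and proves the weighted inequality.
\item Section \ref{scaling} deduces observability on the time scale $N^2$.
\item Section \ref{proofsec} proves Theorem \ref{main}.
\item Section \ref{concl} discusses the scope of the method.
\end{itemize}

\section{Preliminaries}\label{prelim}

\subsection{Zeros of vector fields}

We use Brouwer's theorem in the following standard form.

\begin{lemma}\label{brouwer}
Let $\Psi:\R^N\to\R^N$ be continuous. If $\langle\Psi(\xi),\xi\rangle\ge0$ on some sphere $|\xi|=R>0$, then $\Psi$ has a zero.
\end{lemma}

\begin{proof}
Otherwise $\xi\mapsto-R\Psi(\xi)/|\Psi(\xi)|$ has a fixed point in the closed ball of radius $R$. At that point $|\xi|=R$ and $\langle\Psi(\xi),\xi\rangle<0$.
\end{proof}

\subsection{The weight}

Put $\Delta=3\mathcal A$. This matrix is symmetric and negative semidefinite, and
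\begin{equation}\label{ghost}
(\Delta\bp)_j=p_{j-1}-2p_j+p_{j+1}\quad(1\le j\le N),\qquad\text{where } p_0:=p_1,\quad p_{N+1}:=p_N .
\end{equation}
Fix $S>0$. For $0<t<S$ and $0\le j\le N+1$ define
\[
\kappa(t)=\frac5t+\frac5{S-t},\qquad
\phi_j(t)=-\kappa(t)\Big(3N^2+\sum_{i=j}^N(N+i)\Big).
\]
Thus $\phi_j\le\phi_{N+1}=-3N^2\kappa$ for all $j$, and $\phi_j\ge-5N^2\kappa$ for $j\ge1$. For $0\le j\le N$ set
\[
\delta_j=\phi_{j+1}-\phi_j=(N+j)\kappa,\qquad
s_j=\sinh\delta_j,\qquad c_j=\cosh\delta_j,\qquad \sigma=\sinh\kappa .
\]
We have $s_N\ge\dots\ge s_0\ge N\kappa$ and $\sigma\ge\kappa$. Since $|\dot\kappa|\le\kappa^2/5$ and $|\ddot\kappa|\le2\kappa^3/25$, it follows that
\begin{equation}\label{deriv}
|\dot\phi_j|\le s_0^2,\quad |\ddot\phi_j|\le\tfrac25\sigma s_0^2\quad(1\le j\le N),\qquad
|\dot\delta_j|\le\tfrac25\sigma s_0\quad(0\le j\le N).
\end{equation}
Since $\delta_j-\delta_{j-1}=\kappa$, the addition formulas give, for $1\le j\le N$,
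\begin{equation}\label{hyp}
s_jc_{j-1}-s_{j-1}c_j=\sigma,\qquad
s_jc_j-s_{j-1}c_{j-1}=\sigma(\cosh\kappa+2s_{j-1}s_j)\ge\sigma+2\sigma s_0s_j .
\end{equation}

\subsection{A Carleman inequality on the chain}

\begin{proposition}\label{carleman}
For every $N\ge2$, $S>0$ and $\bp\in C^1([0,S];\R^N)$,
\begin{equation}\label{carl}
N^2\int_0^S\kappa^3\sum_{j=1}^Ne^{2\phi_j}p_j^2\,dt
\le\frac14\int_0^S\sum_{j=1}^Ne^{2\phi_j}(\dot\bp+\Delta\bp)_j^2\,dt+\frac1{N^3}\int_0^Sp_N^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $f_j=e^{\phi_j}p_j$ for $0\le j\le N+1$. The convention in \eqref{ghost} becomes
\begin{equation}\label{ends}
f_{j+1}=e^{\delta_j}f_j\qquad\text{for } j=0 \text{ and } j=N.
\end{equation}
For $1\le j\le N$ we have $e^{\phi_j}(\dot\bp+\Delta\bp)_j=X_j+Y_j$, where
\[
X_j=\dot f_j+\big(s_{j-1}f_{j-1}-s_jf_{j+1}\big),\qquad
Y_j=\big(c_{j-1}f_{j-1}+c_jf_{j+1}\big)-(2+\dot\phi_j)f_j .
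\]
As $X_jY_j\le\frac14(X_j+Y_j)^2$, it suffices to bound $\int\sum_{j=1}^NX_jY_j$ from below. All integrals are over $(0,S)$. Near $t=0$ and $t=S$, both $f_j$ and $\dot f_j$ are $O(\kappa^2e^{-3N^2\kappa})$, while $e^{\delta_j}\le e^{2N\kappa}$. Hence the integrals converge, and integration by parts in time produces no endpoint terms.

\medskip
\emph{The four products.} Let $I_{kl}$ be the contribution of the $k$th term of $X_j$ times the $l$th term of $Y_j$, signs included. Integration by parts in $t$ gives
\[
I_{12}=\frac12\int\sum_{j=1}^N\ddot\phi_jf_j^2 .
\]
Grouping by neighbouring pairs, using \eqref{ends} and integrating by parts, we get
\begin{align*}
I_{11}&=\int\Big[\sum_{j=1}^{N-1}c_j\frac{d}{dt}(f_jf_{j+1})
+\frac{1+e^{-2\delta_0}}4\frac d{dt}f_1^2+\frac{1+e^{2\delta_N}}4\frac d{dt}f_N^2\Big]\\
&=\int\Big[-\sum_{j=1}^{N-1}\dot\delta_js_jf_jf_{j+1}+\frac12\dot\delta_0f_0^2-\frac12\dot\delta_Nf_{N+1}^2\Big].
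\end{align*}
Summation by parts in $j$ gives
\[
I_{22}=\int\Big[-\sum_{j=1}^{N-1}\dot\delta_js_jf_jf_{j+1}-(2+\dot\phi_1)s_0f_0f_1+(2+\dot\phi_N)s_Nf_Nf_{N+1}\Big].
\]
The positive term comes from $I_{21}$. Put
\[
J_j=s_jc_j(f_j^2+f_{j+1}^2)+\frac\sigma2(f_{j+1}^2-f_j^2),\qquad 0\le j\le N .
\]
By the first identity in \eqref{hyp}, the $j$th summand of $I_{21}$ is
\begin{multline*}
s_{j-1}c_{j-1}f_{j-1}^2-s_jc_jf_{j+1}^2-\sigma f_{j-1}f_{j+1}\\
=J_{j-1}-J_j+(s_jc_j-s_{j-1}c_{j-1}-\sigma)f_j^2+\frac\sigma2(f_{j+1}-f_{j-1})^2 .
\end{multline*}
We drop the last square and use the inequality in \eqref{hyp} to obtain
\[
I_{21}\ge\int\Big[J_0-J_N+2\sigma s_0\sum_{j=1}^Ns_jf_j^2\Big].
\]
For $j=0$ and $j=N$, \eqref{ends} gives $f_j^2+f_{j+1}^2=2c_jf_jf_{j+1}$ and $f_{j+1}^2-f_j^2=2s_jf_jf_{j+1}$, so that $J_j=s_j(2+2s_j^2+\sigma)f_jf_{j+1}$. Adding the four contributions, we find
\begin{equation}\label{sum}
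\int\sum_{j=1}^NX_jY_j\ge\int(Q+b_0-b_N),
\end{equation}
where
\begin{align*}
Q&=\sum_{j=1}^N\big(2\sigma s_0s_j+\tfrac12\ddot\phi_j\big)f_j^2-2\sum_{j=1}^{N-1}\dot\delta_js_jf_jf_{j+1},\\
b_0&=s_0(2s_0^2+\sigma-\dot\phi_1)f_0f_1+\tfrac12\dot\delta_0f_0^2,\\
b_N&=s_N(2s_N^2+\sigma-\dot\phi_N)f_Nf_{N+1}+\tfrac12\dot\delta_Nf_{N+1}^2 .
\end{align*}

\emph{The interior.} By \eqref{deriv}, $\frac12|\ddot\phi_j|\le\frac15\sigma s_0s_j$ and $2|\dot\delta_js_jf_jf_{j+1}|\le\frac25\sigma s_0(s_jf_j^2+s_{j+1}f_{j+1}^2)$. Therefore
\[
Q\ge\Big(2-\frac15-\frac45\Big)\sigma s_0\sum_{j=1}^Ns_jf_j^2\ge N^2\kappa^3\sum_{j=1}^Nf_j^2 .
\]

\emph{The free end.} By \eqref{ends}, $f_0f_1\ge f_0^2$. Hence \eqref{deriv} gives $b_0\ge(1-\frac15)\sigma s_0f_0^2\ge0$.

\medskip
\emph{The controlled end.} Write $\theta=N^2\kappa$, so that $f_{N+1}=e^{-3\theta}p_N$. The convexity of $\sinh$ on $[0,\infty)$ gives
\[
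s_N=\sinh\frac{2\theta}N\le\frac{e^{2\theta}}{2N},\qquad
\sigma=\sinh\frac\theta{N^2}\le\frac{e^{\theta}}{2N^2}.
\]
By \eqref{ends}, $0\le f_Nf_{N+1}\le f_{N+1}^2$. Hence \eqref{deriv} gives
\[
b_N\le s_N\Big(3s_N^2+\frac65\sigma\Big)e^{-6\theta}p_N^2
\le\Big(\frac38+\frac3{10}\Big)\frac{p_N^2}{N^3}\le\frac{p_N^2}{N^3}.
\]
Inserting these three bounds in \eqref{sum} proves \eqref{carl}.
\end{proof}

\section{Scaling and the cost of observation}\label{scaling}

When $S$ is of order $N^2$, the coefficient $N^2\kappa^3$ in \eqref{carl} is at least of order $N^{-4}$. This is the size needed to absorb a potential of order $N^{-2}$.

\begin{proposition}\label{obs}
Let $N\ge2$, $L\ge0$ and $0<\tau\le1$, with $L^2\tau^3\le1$, and put $S=\tau N^2$. If $\bp\in C^1([0,S];\R^N)$ satisfies
\begin{equation}\label{ineq}
|(\dot\bp+\Delta\bp)_j|\le\frac{3L}{N^2}|p_j|\quad\text{on }[0,S],\qquad 1\le j\le N,
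\end{equation}
then
\begin{equation}\label{obsineq}
\sqrt N\,|\bp(0)|\le e^{140/\tau}\|p_N\|_{L^2(0,S)} .
\end{equation}
\end{proposition}

\begin{proof}
The function $\theta=N^2\kappa$ is at least $20/\tau$, so $\theta^3-\frac94L^2\ge(8000-\frac94)\tau^{-3}\ge2/\tau$. Multiplying \eqref{carl} by $N^4$ and using \eqref{ineq}, we obtain
\begin{equation}\label{absorbed}
\frac2\tau\int_0^S\sum_{j=1}^Ne^{2\phi_j}p_j^2\,dt\le N\int_0^Sp_N^2\,dt .
\end{equation}
On $[S/4,3S/4]$ we have $\theta\le27/\tau$, and hence $e^{2\phi_j}\ge e^{-10\theta}\ge e^{-270/\tau}$. Since $\Delta$ is negative semidefinite, \eqref{ineq} also gives $\frac d{dt}|\bp|^2\ge-6LN^{-2}|\bp|^2$. As $L\tau\le\tau^{-1/2}\le1/\tau$, it follows that $|\bp(t)|^2\ge e^{-6/\tau}|\bp(0)|^2$ on $[0,S]$. The left side of \eqref{absorbed} is therefore at least $N^2e^{-276/\tau}|\bp(0)|^2$, which yields \eqref{obsineq}.
\end{proof}

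\section{Proof of the main result}\label{proofsec}

The proof of Theorem \ref{main} has three steps.
\begin{enumerate}
\item We choose the interval on which the control acts and remove the factor $1/3$.
\item We construct a null control for a regularised nonlinearity by shooting.
\item We remove the regularisation, which is needed only because $G(r)/r$ may be irregular at $r=0$.
\end{enumerate}

\emph{Step 1. Scaling.} Set
\[
\tau=\min\{1,\,T/3,\,L^{-2/3}\},\qquad S=\tau N^2,\qquad D=e^{140/\tau},
\]
omitting $L^{-2/3}$ if $L=0$. Then $D\le\exp\{420(1+1/T+L^{2/3})\}$. It suffices to find $w\in L^2(0,S)$ and $\bz$ such that
\begin{equation}\label{goal}
\dot\bz=\Delta\bz+\frac3{N^2}\bG(\bz)+w\be_N,\qquad
\bz(0)=\by^0,\qquad \bz(S)=0,\qquad \|w\|_{L^2(0,S)}\le D\|\by^0\|_2 .
\end{equation}
Indeed, take $v_1=0$, define $\by(t)=\bz(t/3)$ and $v_N(t)=\frac13w(t/3)$ on $[0,3S]$, and extend both by zero up to time $N^2T\ge3S$. Since $G(0)=0$, this solves \eqref{system}. Moreover $\|\bv\|_{L^2}=\|w\|_{L^2}/\sqrt3$.

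\medskip
\emph{Step 2. Shooting.} For $\varepsilon>0$ let $g_\varepsilon(r)=rG(r)/(r^2+\varepsilon^2)$. This function is locally Lipschitz and satisfies
\begin{equation}\label{reg}
|g_\varepsilon(r)|\le L,\qquad |G(r)-rg_\varepsilon(r)|\le\frac{L|r|\varepsilon^2}{r^2+\varepsilon^2}\le L\varepsilon .
\end{equation}
Define the symmetric matrix
\[
M(\bz)=\Delta+\frac3{N^2}\operatorname{diag}\big(g_\varepsilon(z_1),\dots,g_\varepsilon(z_N)\big).
\]
Given $\xi\in\R^N$, consider the following Cauchy problem for a vector $\bz$ and an $N\times N$ matrix $P$:
\begin{equation}\label{shoot}
\dot\bz=M(\bz)\bz+(P\xi)_N\,\be_N,\qquad \dot P=-M(\bz)P,\qquad \bz(0)=\by^0,\quad P(0)=I .
\end{equation}
Since $M$ is bounded and locally Lipschitz, there is a unique solution on $[0,S]$. It is of class $C^1$ and depends continuously on $\xi$. Being a fundamental matrix, $P(t)$ is invertible.

The vector $\bp=P\xi$ satisfies \eqref{ineq} and $\bp(0)=\xi$. The symmetry of $M$ gives $\frac d{dt}\langle\bz,\bp\rangle=p_N^2$. By Proposition \ref{obs}, the continuous map $\Psi(\xi)=P(S)^T\bz(S)$ therefore satisfies
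\begin{equation}\label{pairing}
\langle\Psi(\xi),\xi\rangle=\langle\bz(S),\bp(S)\rangle
=\langle\by^0,\xi\rangle+\|p_N\|_{L^2(0,S)}^2
\ge-|\by^0|\,|\xi|+\frac N{D^2}|\xi|^2 .
\end{equation}
The right side is positive for large $|\xi|$, so Lemma \ref{brouwer} provides $\xi$ with $\Psi(\xi)=0$. For this $\xi$ we have $\bz(S)=0$. The equalities in \eqref{pairing}, together with \eqref{obsineq}, also give
\[
\|p_N\|_{L^2(0,S)}^2=-\langle\by^0,\xi\rangle\le\|\by^0\|_2\,\sqrt N|\xi|\le D\|\by^0\|_2\,\|p_N\|_{L^2(0,S)} .
\]
Denoting this trajectory by $\bz_\varepsilon$ and putting $w_\varepsilon=p_N$, we have obtained
\begin{equation}\label{approx}
\dot\bz_\varepsilon=M(\bz_\varepsilon)\bz_\varepsilon+w_\varepsilon\be_N,\qquad
\bz_\varepsilon(0)=\by^0,\qquad\bz_\varepsilon(S)=0,\qquad
\|w_\varepsilon\|_{L^2(0,S)}\le D\|\by^0\|_2 .
\end{equation}

\emph{Step 3. Passage to the limit.} Keep $N$ fixed and let $\varepsilon\to0$. The matrices $M$ are bounded uniformly in $\varepsilon$, so \eqref{approx} and Gronwall's inequality bound $\bz_\varepsilon$ in $H^1(0,S;\R^N)$. Along a subsequence, $\bz_\varepsilon\to\bz$ uniformly and $w_\varepsilon\rightharpoonup w$ weakly in $L^2(0,S)$. By \eqref{reg}, $M(\bz_\varepsilon)\bz_\varepsilon\to\Delta\bz+3N^{-2}\bG(\bz)$ uniformly. We pass to the limit in the integral form of \eqref{approx} and use the weak lower semicontinuity of the norm. This gives \eqref{goal} and proves Theorem \ref{main}. \qed

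\section{Conclusions and perspectives}\label{concl}

The uniform control of the chain \eqref{system} follows from the single inequality \eqref{carl}. It holds with no relation between the size of the weight and $N$, so the weight $e^{\phi_j}$ may vanish at both ends of the time interval and no remainder appears. It is also proved for the matrix $\mathcal A$ itself, so duality gives the boundary control directly.

The proof applies equally to non-local reactions $\bG=(G_1,\dots,G_N)^T$ that are locally Lipschitz on $\R^N$ and satisfy $|G_j(\by)|\le L|y_j|$. One only replaces $g_\varepsilon(z_j)$ by $z_jG_j(\bz)/(z_j^2+\varepsilon^2)$ in Step 2.

Two questions are not addressed by our argument.
\begin{enumerate}
\item The identities \eqref{hyp} rely on the agents being aligned and equally coupled. For which other networks is there a weight that allows a comparable exact computation?
\item The exponent $2/3$ in \eqref{cost} comes from comparing $\theta^3$ with $L^2$. We do not know whether it is optimal for the chain.
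\end{enumerate}

\end{document}
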